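\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\st}{\le_{\mathrm{st}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The Risk Shadow Beyond Variance: When Every Tail-Risk Criterion Erases the Rare Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tembine showed that Principal Component Analysis (PCA) can keep almost all of the variance while its output is independent of a rare label, and proposed Expectile PCA (ExPCA) as a remedy. We extend the erasure theorem from variance to tail-risk criteria, including that remedy. At rank $r$ and expectile level $\tau$, the spectrum forces erasure if and only if $\lambda_r/\lambda_{r+1}\ge\tau/(1-\tau)$. Our main theorem holds at all levels at once: when an isotropic Gaussian separates the retained factors from the discarded ones, the PCA reconstruction error is stochastically smallest among all subspaces. PCA then minimizes every monotone risk measure, and is the only ExPCA solution at every level. Such optimality was known for elliptical laws, which in this model means Gaussian laws only. We prove that a Gaussian barrier is also necessary. For power-law factors, a water-filling formula determines which factors ExPCA recovers. The claim that ExPCA always recovers information as $\tau\to1$ is therefore false, and these results replace it.
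\end{abstract}

\section{Introduction}

PCA chooses a subspace by minimizing the mean squared reconstruction error. A decision made afterwards may depend on directions that contribute almost nothing to that mean. Tembine \cite{tembine} calls the extreme form of this mismatch the \emph{Risk Shadow}. In his model the latent factors are independent and the label depends only on the discarded ones. The compressed data are then independent of the label, and no classifier has lower expected cost than a constant \cite[Theorems 1--3]{tembine}.

It is natural to blame the mean. A rare event that is not represented leaves a large residual, so a criterion that weighs large residuals heavily might be expected to bring it back. ExPCA minimizes an expectile of the error for this reason, and \cite[Theorem 4]{tembine} asserts that it always retains positive information as the level tends to one. This leads to the question studied here:

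\begin{quote}
\emph{Does the Risk Shadow disappear when the mean reconstruction error is replaced by a measure of its tail?}
\end{quote}

For a large nonparametric class of models it does not, whatever the measure. Turning the subspace toward a discarded factor lets part of a dominant factor into the residual. We show that this exchange can worsen every quantile of the error simultaneously. The analysis supports the following principle:

\begin{quote}
\emph{Whether risk aversion uncovers a hidden factor depends on how its tail compares with the background. Rarity alone is not enough.}
\end{quote}

\subsubsection*{Related Work on Risk-Aware Dimensionality Reduction}

A first line of work concerns the predictive value of low-variance components, which goes back at least to Jolliffe \cite{jolliffe} and Chang \cite{chang}. The rare-event model, ExPCA and Tail-Preserving PCA (TP-PCA) are taken from \cite{tembine}, whose general erasure theorem concerns ordinary PCA.

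A second line asks when other criteria return the principal subspace. The closest result to our main theorem is that of Boente, Salibi\'an Barrera and Tyler \cite{boente}, who proved stochastic optimality of principal subspaces for elliptical laws. Their theorem already contradicts \cite[Theorem 4]{tembine} for Gaussian factors. It reaches no other case of the model, because an elliptical law with two independent nondegenerate blocks is Gaussian. Tran, Osipenko and H\"ardle \cite{tran} defined principal expectile components through a different objective and showed that they agree with PCA, again for elliptical laws.

A third line treats extremes. Drees and Sabourin \cite{drees} apply PCA to rescaled exceedances of a regularly varying vector and prove convergence of the minimizers. Our power-law analysis also passes to a limiting objective. Ours is not quadratic, and its minimizers are in general not eigenspaces.

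A fourth line supplies the method. Peakedness comparisons are due to Anderson \cite{anderson} and Kanter \cite{kanter}. The use of Ornstein--Uhlenbeck flows that preserve log-concavity comes from work on Gaussian correlation, notably \cite{harge,kimmilman}. Royen's theorem \cite{royen} gives monotonicity along the flow when all coordinates move at the same speed; see \cite[Section 3.3]{milman}. Comparing subspaces requires a separate speed for each principal angle. Lemma~\ref{lem:flow} proves this for Euclidean balls, and it fails for general symmetric convex sets.

\subsubsection*{Contributions}
\begin{enumerate}
\item We find the exact spectral condition under which erasure extends to ExPCA and TP-PCA for all factor distributions (Theorem~\ref{thm:gap}). The case $\tau=1/2$ is the erasure theorem of \cite{tembine}.
\item Our main result is the stochastic optimality of PCA for a class of non-elliptical laws that includes heavy-tailed backgrounds and rare shocks (Theorem~\ref{thm:main}). Erasure follows for every strictly monotone risk measure.
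\item We prove converses. If ExPCA agrees with PCA at all high levels, the discarded block is sub-Gaussian with an optimal constant. For a Gaussian background and a rotation-invariant discarded block, the hypothesis of Theorem~\ref{thm:main} is necessary and sufficient (Theorem~\ref{thm:converse}).
\item For power-law factors we compute how much of each factor ExPCA retains as $\tau\to1$, and decide which threshold labels survive (Theorem~\ref{thm:water}).
\end{enumerate}

\section*{Table of Notations}
\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol} & \textbf{Description}\\
\hline
$\lambda_j,\ v_j,\ z_j$ & Eigenvalue, eigenvector and latent factor\\
$U\in\R^r,\ W\in\R^m$ & Retained and discarded blocks, $m=d-r$\\
$\cP_r,\ \Pi_r$ & Rank-$r$ orthogonal projectors; the PCA projector\\
$R_\Pi,\ R$ & The error $\|X-\Pi X\|^2$; the PCA error $\|W\|^2$\\
$e_\tau,\ \kappa$ & The $\tau$-expectile; the odds $\tau/(1-\tau)$\\
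$L\st L'$ & $\Pbb(L\le t)\ge\Pbb(L'\le t)$ for all $t$\\
$\gamma_\sigma$ & Density of $\mathcal N(0,\sigma^2I_m)$\\
$\xi,\ G,\ N$ & Standard Gaussians in $\R$, $\R^r$, $\R^m$, independent of everything else\\
$I(\cdot\,;\cdot),\ H(\cdot)$ & Mutual information and entropy\\
\hline
\end{tabular}
\end{center}

\section{Problem Formulation}

Let $X\in\R^d$ be centered and square-integrable, with covariance $\Sigma=\sum_j\lambda_jv_jv_j^\top$, where the $v_j$ are orthonormal and $\lambda_1\ge\dots\ge\lambda_d>0$. Fix $1\le r<d$ with $\lambda_r>\lambda_{r+1}$, so that $\Pi_r=\sum_{j\le r}v_jv_j^\top$ is well defined. All matrices are written in the basis $(v_j)$.

\subsection{Latent-Factor Model}

Put $z_j=v_j^\top X$, $U=(z_1,\dots,z_r)$ and $W=(z_{r+1},\dots,z_d)$. Throughout, we assume that
\begin{equation}\label{eq:model}
U\text{ and }W\text{ are independent},\qquad Y=g(W)\in\{1,\dots,K\},
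\end{equation}
with $g$ measurable and $\pi_k=\Pbb(Y=k)>0$. Dependence within a block is allowed. The model of \cite{tembine}, in which all the $z_j$ are mutually independent, will be called the \emph{independent-factor model}.

A projector $\Pi$ \emph{erases} $Y$ if $\Pi X$ is independent of $Y$, that is, if $I(Y;\Pi X)=0$. By \eqref{eq:model}, $\Pi_r$ erases $Y$.

\subsection{Risk Functionals and Subspace Paradigms}

\begin{definition}[Monotone Risk]
A functional $\varrho$ of the law of a nonnegative integrable variable is \emph{monotone} if $L\st L'$ implies $\varrho(L)\le\varrho(L')$. It is \emph{strictly monotone} if this inequality is strict whenever the two laws also differ.
\end{definition}

Quantiles are monotone, and so is $\mathrm{CVaR}_q(L)=\min_t\{t+\E(L-t)_+/(1-q)\}$ for $q\in(0,1)$ \cite{cvar}.

\begin{definition}[Expectile \cite{newey}]
For $\tau\in(0,1)$ let $\kappa=\tau/(1-\tau)$ and $s_\tau(x)=x+(\kappa-1)x_+$. The expectile $e_\tau(L)$ of an integrable variable is the unique $t$ with $\E s_\tau(L-t)=0$.
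\end{definition}

This is the first-order condition for the asymmetric quadratic loss used in \cite{tembine}. The next properties are standard \cite{bellini}.

\begin{lemma}[Expectile Properties]\label{lem:exp}
\leavevmode
\begin{enumerate}
\item Every $e_\tau$ is strictly monotone.
\item For $\tau\ge1/2$, $e_\tau(L)$ is the maximum of $\E[wL]/\E w$ over random weights $1\le w\le\kappa$. It is attained at $w=1+(\kappa-1)\ind_{\{L>e_\tau(L)\}}$.
\item For $\tau>1/2$ and $t>\E L$, the difference $e_\tau(L)-t$ has the sign of $\frac{\E(L-t)_+}{t-\E L}-\frac1{\kappa-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $s_\tau$ is strictly increasing, $e_\tau(L)-t$ has the sign of $\E s_\tau(L-t)$. This gives (3), and it gives (1) after coupling so that $L\le L'$. For (2), use $wx\le s_\tau(x)$ at $x=L-e_\tau(L)$, with equality for the stated weight.
\end{proof}

For a weight $w$, write $\Sigma_w=\E[wXX^\top]/\E w$ and $\mu_w=\E[wX]/\E w$.

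\begin{definition}[ExPCA and TP-PCA \cite{tembine}]
An \emph{ExPCA solution} at level $\tau$ minimizes $e_\tau(R_\Pi)$ over $\cP_r$. A \emph{TP-PCA solution} with inflation $\alpha\ge0$ maximizes $\tr(\Pi(\Sigma_w-\mu_w\mu_w^\top))$ over $\cP_r$, where $w=1+\alpha\ind_{\{Y\in\mathcal Y_R\}}$ and $\mathcal Y_R$ is the set of rare classes.
\end{definition}

For $\tau\ge1/2$, Lemma~\ref{lem:exp}(2) shows that $e_\tau(R_\Pi)$ is continuous on the compact set $\cP_r$, so ExPCA solutions exist.

\subsection{Classical Tools}

We use four published facts. Symmetry always means symmetry about the origin.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{prekopa}. An even log-concave function is largest at $0$. Hence, if $V$ is a linear image of a vector with an even log-concave density and $S$ is closed, convex and symmetric, then $\Pbb(V+x\in S)\le\Pbb(V\in S)$ for all $x$ \cite{anderson}.
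\item[(F2)] For a symmetric matrix $M$, a projector $\Pi\in\cP_r$ maximizes $\tr(\Pi M)$ exactly when its range is spanned by eigenvectors for the $r$ largest eigenvalues, counted with multiplicity \cite{fan}. In particular, $\E R_\Pi>\E R$ for $\Pi\ne\Pi_r$.
\item[(F3)] The diagonals of the matrices in $\cP_r$ are exactly the vectors in $[0,1]^d$ with sum $r$ \cite{horn}.
\item[(F4)] Mutual information is lower semicontinuous under weak convergence of the joint law \cite{posner}.
\end{itemize}

\section{Fundamental Limits of Risk-Aware PCA}

\subsection{Information Erasure at a Fixed Tail Level}

\begin{theorem}[Sharp Spectral Threshold]\label{thm:gap}
Let $\tau\in[1/2,1)$ and $\kappa=\tau/(1-\tau)$.
\begin{enumerate}
\item Suppose that $\lambda_r\ge\kappa\lambda_{r+1}$, or that $\esssup\|W\|^2<\lambda_r$. Then $\Pi_r$ is the only ExPCA solution at level $\tau$, and the only TP-PCA solution for each $\alpha\le\kappa-1$. Both methods erase $Y$.
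\item For every spectrum with $\lambda_{r+1}<\lambda_r<\kappa\lambda_{r+1}$, there is an independent-factor model with that spectrum and a binary label such that $I(Y;\Pi X)=H(Y)>0$ for every ExPCA solution at level $\tau$ and every TP-PCA solution with $\alpha=\kappa-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $w\in[1,\kappa]$ be a function of $W$. Since $U$ is centered and independent of $W$, the matrix $\Sigma_w$ is block diagonal, with blocks $\diag(\lambda_1,\dots,\lambda_r)$ and $M=\E[wWW^\top]/\E w$.

We claim that $\|M\|_{\mathrm{op}}<\lambda_r$. If $\E w=1$, then $w=1$ and $\|M\|_{\mathrm{op}}=\lambda_{r+1}$. Otherwise $\|M\|_{\mathrm{op}}\le\kappa\lambda_{r+1}/\E w<\kappa\lambda_{r+1}$. In all cases $\|M\|_{\mathrm{op}}\le\esssup\|W\|^2$. Either hypothesis therefore gives the claim, and by (F2) the only maximizer of $\tr(\Pi\Sigma_w)$ is $\Pi_r$. Subtracting $\mu_w\mu_w^\top$ only decreases the second block, which proves the assertion for TP-PCA.

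For ExPCA take $w=1+(\kappa-1)\ind_{\{R>e_\tau(R)\}}$, which is a function of $W$. For $\Pi\ne\Pi_r$, Lemma~\ref{lem:exp}(2) gives
\[
e_\tau(R_\Pi)\ge\tr\bigl((I_d-\Pi)\Sigma_w\bigr)>\tr\bigl((I_d-\Pi_r)\Sigma_w\bigr)=e_\tau(R).
\]

(2) For $j\ne r+1$ let $z_j=\pm\sqrt{\lambda_j}$ with equal probabilities. Let $z_{r+1}$ take each of the values $\pm\sqrt{\lambda_{r+1}/p}$ with probability $p/2$, and vanish otherwise. Set $Y=\ind_{\{z_{r+1}\ne0\}}$ and $w=1+(\kappa-1)Y$. Then $\mu_w=0$, and $\Sigma_w$ is $\Sigma$ with $\lambda_{r+1}$ replaced by
\begin{equation}\label{eq:boost}
\lambda'=\frac{\kappa\lambda_{r+1}}{1+(\kappa-1)p}.
\end{equation}
Choose $p$ so small that $\lambda'>\lambda_r$. The $m$ smallest eigenvalues of $\Sigma_w$ then sum to $c=\lambda_r+\sum_{j\ge r+2}\lambda_j$. The projector onto the span of $v_1,\dots,v_{r-1},v_{r+1}$ has constant error $c$. So any ExPCA solution satisfies
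\[
c\ge e_\tau(R_\Pi)\ge\tr\bigl((I_d-\Pi)\Sigma_w\bigr)\ge c .
\]
It therefore maximizes $\tr(\Pi\Sigma_w)$, as does any TP-PCA solution. Since $\lambda'$ exceeds the $(r+1)$-st eigenvalue of $\Sigma_w$, the range of $\Pi$ contains $v_{r+1}$. Thus $\Pi X$ determines $Y$.
\end{proof}

\begin{remark}
If one component retains a fraction $\rho>1/2$ of the variance, then $\lambda_1/\lambda_2\ge\rho/(1-\rho)$. Rank-one ExPCA then erases $Y$ for every $\tau\in[1/2,\rho]$. At $99.9999\%$ retention, no level up to $0.999999$ recovers anything.
\end{remark}

\subsection{Information Erasure for Every Risk Measure}

By Theorem~\ref{thm:gap}(2), no condition on the spectrum alone can cover all levels. We therefore compare the shapes of the two blocks with a Gaussian.

\begin{definition}[Diffuse and Peaked Blocks]
Let $\sigma>0$.
\begin{enumerate}
\item $U$ is \emph{$\sigma$-diffuse} if $\Pbb(U\in S)\le\Pbb(\sigma G\in S)$ for every closed symmetric convex set $S$.
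\item A law on $\R^m$ is \emph{$\sigma$-basic} if it has density $h\gamma_\sigma$ with $h:\R^m\to[0,\infty)$ even and log-concave. The vector $W$ is \emph{$\sigma$-peaked} if its law lies in the weakly closed convex hull of the $\sigma$-basic laws.
\end{enumerate}
\end{definition}

The peaked class is closed under orthogonal maps and under arbitrary mixtures. Both conditions can be checked factor by factor.

\begin{proposition}[Sufficient Conditions]\label{prop:ex}
\leavevmode
\begin{enumerate}
\item $W$ is $\sigma$-peaked if its coordinates are independent and symmetric, and each has, apart from a possible atom at $0$, a density $f_j$ with $f_j(x)e^{x^2/(2\sigma^2)}$ nonincreasing on $(0,\infty)$.
\item $U$ is $\sigma$-diffuse if it has the law of $\sigma G+U'$, with $U'$ arbitrary and independent of $G$.
\item $U$ is $\sigma$-diffuse if its coordinates are independent scale mixtures of centered Gaussians with densities bounded by $(2\pi\sigma^2)^{-1/2}$. Examples are Laplace, logistic and Student laws of large enough scale.
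\end{enumerate}
\end{proposition}

\begin{proof}
(1) By the layer-cake formula, each coordinate is a mixture of $\delta_0$ and the laws of $\sigma\xi$ conditioned on $[-a,a]$, $0<a\le\infty$. The atom is the limit $a\to0$. A product of such conditioned laws is basic, with $h$ a multiple of the indicator of a box.

(2) Condition on $U'$ and apply (F1).

(3) Write a coordinate as $T\xi$, so that the density bound reads $\E[1/T]\le1/\sigma$. The function $y\mapsto\Pbb(|\xi|\le y)$ is increasing and concave on $[0,\infty)$. Jensen's inequality gives $\sigma|\xi|\st|T\xi|$. Following \cite{kanter}, replace the coordinates by independent copies of $\sigma\xi$ one at a time. Given the scales of the other coordinates, the probability of $S$ is an even log-concave function of the coordinate being replaced, by (F1). It is thus nonincreasing in the modulus of that coordinate, and no replacement lowers the probability of $S$.
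\end{proof}

We will use the following \emph{closure principle}. Consider a relation $\st$ between two continuous functions of $W$ and of variables independent of $W$. It can be tested on bounded continuous nondecreasing functions, so it is preserved by mixtures and weak limits of the law of $W$. It therefore holds for all $\sigma$-peaked laws once it holds for the $\sigma$-basic ones.

\begin{lemma}[Anisotropic Gaussian Mixing]\label{lem:flow}
If $W$ is $\sigma$-peaked and $D$ is diagonal with entries in $[0,1]$, then
\[
\|W\|\st\bigl\|DW+\sigma(I_m-D^2)^{1/2}N\bigr\| .
\]
\end{lemma}

\begin{proof}
By scaling and closure, assume that $\sigma=1$ and that $W$ has a basic density $h\gamma$, where $\gamma=\gamma_1$. For $c\in[0,1]$ put
\[
T_ch(x)=\E\,h\bigl(cx_1+\sqrt{1-c^2}\,\xi,\,x_2,\dots,x_m\bigr).
\]
The update $x_1\mapsto cx_1+\sqrt{1-c^2}\,\xi$ is reversible for $\gamma$, so it turns the density $h\gamma$ into $(T_ch)\gamma$. The function $T_ch$ is even, and log-concave by (F1). The new law is thus basic, and we may update the $m$ coordinates in turn. It remains to show that, for each centered ball $\mathcal B$,
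\begin{equation}\label{eq:onestep}
\int_{\mathcal B}(T_ch)\gamma\le\int_{\mathcal B}h\gamma .
\end{equation}

We have $h\le h(0)$. Convolutions of $h$ with narrow Gaussians are even and log-concave, have bounded derivatives of all orders, and converge to $h$ in $L^1(\gamma)$. Since $T_c$ is a contraction of $L^1(\gamma)$, we may assume that $h$ has this smoothness. Then $h_t=T_{e^{-t}}h$ solves
\[
\partial_th_t=\partial_1^2h_t-x_1\partial_1h_t=\gamma^{-1}\partial_1(\gamma\,\partial_1h_t).
\]
On the sphere $\partial\mathcal B$, the density $\gamma$ equals a constant $\bar\gamma$. Let $n$ be the outer normal. Two applications of the divergence theorem give
\[
\frac{d}{dt}\int_{\mathcal B}h_t\gamma
=\bar\gamma\int_{\partial\mathcal B}n_1\,\partial_1h_t
=\bar\gamma\int_{\mathcal B}\partial_1^2h_t
=\bar\gamma\,\partial_1^2J_t(0),
\]
where $J_t(a)=\int_{\mathcal B}h_t(x+a)\,dx$. By (F1), $J_t$ is even and log-concave. It is therefore largest at $0$, and $\partial_1^2J_t(0)\le0$. This proves \eqref{eq:onestep} for $c>0$. The case $c=0$ follows by continuity.
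\end{proof}

\begin{remark}
The ball cannot be replaced by an arbitrary symmetric convex set. Let $u=(1,1)^\top/\sqrt2$, $v=(1,-1)^\top/\sqrt2$, $W\sim\mathcal N(0,I_2-\frac12uu^\top)$, $\sigma=1$ and $D=\diag(1,0)$. The update lowers the variance along $v$ from $1$ to $7/8$, so the slab $\{|v^\top x|\le1\}$ gains mass.
\end{remark}

\begin{theorem}[Universal Risk Shadow]\label{thm:main}
Suppose that $W$ is $\sigma_0$-peaked and $U$ is $\sigma_1$-diffuse, with $\sigma_0\le\sigma_1$. Then
\begin{equation}\label{eq:dom}
\Pbb(R_\Pi\le t)\le\Pbb(R\le t)\qquad\text{for all }\Pi\in\cP_r\text{ and }t\ge0 .
\end{equation}
Moreover:
\begin{enumerate}
\item $\Pi_r$ minimizes $\varrho(R_\Pi)$ for every monotone $\varrho$.
\item If $\varrho$ is strictly monotone, $\Pi_r$ is the only minimizer. In particular, at every $\tau\in(0,1)$ the ExPCA solution $\Pi$ is unique and $I(Y;\Pi X)=0$.
\item If $\sigma_0<\sigma_1$, then \eqref{eq:dom} is strict for $\Pi\ne\Pi_r$ and $t>0$. In that case $\Pi_r$ is also the only minimizer of every $\mathrm{CVaR}_q$ and, if $W$ has a density, of every $q$-quantile, $0<q<1$.
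\end{enumerate}
\end{theorem}

\begin{proof}
Let the rows of $[A\ B]$ be an orthonormal basis of $\ker\Pi$, with $A\in\R^{m\times r}$ and $B\in\R^{m\times m}$. Then
\[
R_\Pi=\|AU+BW\|^2,\qquad AA^\top+BB^\top=I_m,
\]
and $A=0$ only if $\Pi=\Pi_r$. Put $V=\sigma_0AG+BW$. We claim that, for all $s\ge0$ and $x\in\R^m$,
\begin{align}
\Pbb(\|AU+BW\|\le s)&\le\Pbb(\|\sigma_1AG+BW\|\le s),\label{eq:a}\\
\Pbb(\|V+x\|\le s)&\le\Pbb(\|V\|\le s),\label{eq:b}\\
\Pbb(\|V\|\le s)&\le\Pbb(\|W\|\le s).\label{eq:c}
\end{align}
By closure, it suffices to prove these when $W$ is $\sigma_0$-basic. Its density is then even and log-concave.

The function $F(u)=\Pbb(\|Au+BW\|\le s)$ is even and upper semicontinuous, and it is log-concave by (F1). Its level sets $\{F\ge a\}$ are closed, symmetric and convex. Integrating the definition of diffuseness over $a$ gives $\E F(U)\le\E F(\sigma_1G)$, which is \eqref{eq:a}. Inequality \eqref{eq:b} is (F1).

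For \eqref{eq:c}, take a singular value decomposition $B=O_1DO_2$. The entries of $D$ lie in $[0,1]$, and $O_1^\top AA^\top O_1=I_m-D^2$. Hence $O_1^\top V$ has the law of $D(O_2W)+\sigma_0(I_m-D^2)^{1/2}N$. Lemma~\ref{lem:flow}, applied to $O_2W$, gives \eqref{eq:c}.

Now let $W$ be any $\sigma_0$-peaked vector. Put $\delta=(\sigma_1^2-\sigma_0^2)^{1/2}$ and let $G'$ be an independent copy of $G$. The vector $\sigma_1AG+BW$ has the law of $V+\delta AG'$. Conditioning on $G'$ and using \eqref{eq:a}--\eqref{eq:c}, we obtain
\begin{equation}\label{eq:chain}
\Pbb(R_\Pi\le s^2)\le\Pbb(\|V+\delta AG'\|\le s)\le\Pbb(R\le s^2).
\end{equation}
This proves \eqref{eq:dom} and (1). For $\Pi\ne\Pi_r$ the two errors have different means by (F2), hence different laws. With Lemma~\ref{lem:exp}(1), this proves (2).

For (3), let $s>0$. Lemma~\ref{lem:flow} with $D=0$ shows that $\Pbb(R\le s^2)>0$. The function $x\mapsto\Pbb(\|V+x\|\le s)$ never exceeds this number and tends to $0$ at infinity. When $\delta>0$ and $A\ne0$, the vector $\delta AG'$ is unbounded, so the second inequality in \eqref{eq:chain} is strict.

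It follows that $\E(R-t)_+<\E(R_\Pi-t)_+$ for every real $t$. Taking the $t$ that attains $\mathrm{CVaR}_q(R_\Pi)$ gives $\mathrm{CVaR}_q(R)<\mathrm{CVaR}_q(R_\Pi)$. If $W$ has a density, the $q$-quantile $t$ of $R$ is positive and $\Pbb(R_\Pi\le t)<\Pbb(R\le t)=q$. The $q$-quantile of $R_\Pi$ is therefore larger than $t$.
\end{proof}

\begin{remark}
Every independent-factor model covered by Theorem~\ref{thm:main} contradicts the assertion of \cite[Theorem 4]{tembine} that the retained information has a positive limit. The argument there infers that the minor directions become dominant from the positivity of their tail-conditional variances. Dominance requires those variances to exceed the background variances, which need not happen.
\end{remark}

\subsection{Collapse of the Decision Risk}

The collapse of expected cost in \cite[Theorem 2]{tembine} extends to every expectile of the cost.

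\begin{corollary}[Tail Cost Collapse]
Let $\Pi$ be the solution in Theorem~\ref{thm:gap}(1) or in Theorem~\ref{thm:main}(2)--(3). For every cost matrix $C$ and every $\tau'\in(0,1)$,
\[
\min_fe_{\tau'}\bigl(C_{f(\Pi X),Y}\bigr)=\min_ae_{\tau'}(C_{a,Y}),
\]
where $f$ ranges over measurable classifiers and $a$ over classes.
\end{corollary}

\begin{proof}
Let $t$ be the right side, which a constant classifier attains. For any $f$, independence gives
\[
\E s_{\tau'}(C_{f(\Pi X),Y}-t)=\sum_a\Pbb(f(\Pi X)=a)\,\E s_{\tau'}(C_{a,Y}-t)\ge0 .
\]
So the expectile of the cost of $f$ is at least $t$.
\end{proof}

\section{The Boundary of the Risk Shadow}

\subsection{Necessity of the Gaussian Barrier}

Small rotations show that the Gaussian law of variance $\lambda:=\lambda_r$ enters the problem even when no factor is Gaussian. For $j>r$, replace $v_r$ by $v_r\cos\theta-v_j\sin\theta$ in the PCA subspace. The error becomes
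\[
R_{j,\theta}=R-z_j^2+(z_j\cos\theta+z_r\sin\theta)^2,\qquad 0\le\E R_{j,\theta}-\E R\le\lambda\theta^2 .
\]

\begin{lemma}[Second Variation]\label{lem:var}
Let $\varphi\in C^2([0,\infty))$ have compactly supported second derivative. Then
\[
\lim_{\theta\to0}\frac1{\theta^2}\sum_{j>r}\E\bigl[\varphi(R_{j,\theta})-\varphi(R)\bigr]
=\E\bigl[2\lambda R\varphi''(R)+(m\lambda-R)\varphi'(R)\bigr].
\]
\end{lemma}

\begin{proof}
The function $\psi(x)=\varphi(\|x\|^2)$ has a bounded continuous Hessian. The rotation adds $\Delta=z_j(\cos\theta-1)+z_r\sin\theta$ to the coordinate $z_j$ of $W$. Expand $\psi$ to second order in $\Delta$. Since $z_r$ is centered and independent of $W$, the linear term has mean $(\cos\theta-1)\E[z_j\partial_j\psi(W)]$. Also $\Delta/\theta\to z_r$ and $|\Delta/\theta|\le|z_j|+|z_r|$. By dominated convergence, the remainder has mean $\frac12\theta^2\lambda\E\partial_j^2\psi(W)+o(\theta^2)$. Now sum over $j$, using $\sum_jz_j\partial_j\psi=2R\varphi'(R)$ and $\sum_j\partial_j^2\psi=2m\varphi'(R)+4R\varphi''(R)$.
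\end{proof}

\begin{theorem}[Gaussian Barrier]\label{thm:converse}
Assume only the model \eqref{eq:model}.
\begin{enumerate}
\item If $\Pi_r$ is an ExPCA solution for all $\tau$ sufficiently close to $1$, then $\E e^{a\|W\|^2}<\infty$ for every $a<1/(2\lambda_r)$. This range of $a$ cannot be enlarged.
\item If \eqref{eq:dom} holds, then $OW$ is $\sqrt{\lambda_r}$-peaked, where $O$ is an independent Haar orthogonal matrix.
\item If $U$ is Gaussian and the law of $W$ is invariant under orthogonal maps, then \eqref{eq:dom} holds if and only if $W$ is $\sqrt{\lambda_r}$-peaked.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We may assume that $R$ is unbounded and $a>0$. For $t>\tr\Sigma$ define
\begin{equation}\label{eq:omega}
\Omega_\Pi(t)=\frac{\E(R_\Pi-t)_+}{t-\E R_\Pi}.
\end{equation}
The function $\Omega_{\Pi_r}$ is positive and tends to $0$. For large $t$, the level $\tau$ with $\kappa=1+1/\Omega_{\Pi_r}(t)$ is close to $1$, and $e_\tau(R)=t$ by Lemma~\ref{lem:exp}(3). Optimality and the same lemma give $\Omega_\Pi(t)\ge\Omega_{\Pi_r}(t)$ for all $\Pi$.

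Choose $\delta>0$ with $\eta:=1-2\delta m\lambda-2\lambda a>0$. Choose $t_1\ge\E R+1/\delta$ such that the comparison above holds for $t\ge t_1$. Rearranging it gives
\[
\E(R_\Pi-t)_+-\E(R-t)_+\ge-\delta\,(\E R_\Pi-\E R)\,\E(R-t)_+\qquad(t\ge t_1).
\]
Let $\varphi(x)=\int(x-t)_+\varphi''(t)\,dt$, where $\varphi''\ge0$ is continuous with compact support in $[t_1,\infty)$. Integrate the last inequality against $\varphi''$ and apply it to each $R_{j,\theta}$. Lemma~\ref{lem:var} yields
\[
\E\bigl[2\lambda R\varphi''(R)+(m\lambda-R)\varphi'(R)\bigr]\ge-\delta m\lambda\,\E\varphi(R).
\]
By convexity $\varphi(x)\le x\varphi'(x)$. Also $\varphi'(x)\le\delta x\varphi'(x)$, since $\varphi'$ vanishes below $1/\delta$. Hence
\begin{equation}\label{eq:stein}
(1-2\delta m\lambda)\,\E[R\varphi'(R)]\le2\lambda\,\E[R\varphi''(R)].
\end{equation}

For $n>t_1+1$, let $\chi_n$ be the trapezoid that equals $1$ on $[t_1+1,n]$ and vanishes outside $[t_1,n+1]$. Take $\varphi_n''(x)=\chi_n(x)e^{ax}$ and put $c=e^{a(t_1+1)}$. Since $\chi_n$ is nonincreasing beyond $t_1+1$, we have $\varphi_n'(x)\ge\chi_n(x)(e^{ax}-c)/a$ there. Thus $\varphi_n''\le a\varphi_n'+c$ everywhere. As $\varphi_n'$ is bounded, both sides of \eqref{eq:stein} are finite, and
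\[
\eta\,\E[R\varphi_n'(R)]\le2\lambda c\,\E R .
\]
Monotone convergence gives $\E[Re^{aR}]<\infty$.

For sharpness, let $U$ be Gaussian and $m=1$, and let $W$ be an equal mixture of $\delta_0$ and $\mathcal N(0,\lambda)$. Theorem~\ref{thm:main} applies with $\sigma_0^2=\sigma_1^2=\lambda$, but $\E e^{W^2/(2\lambda)}=\infty$.

(2) Let $f_0(x)=x^{m/2-1}e^{-x/(2\lambda)}$, which is proportional to the density of $\lambda\|N\|^2$. Then
\[
2\lambda x\varphi''+(m\lambda-x)\varphi'=2\lambda\,(xf_0\varphi')'/f_0 .
\]
Given $0\le\zeta\in C_c^\infty(0,\infty)$, take $\varphi'=\zeta/(xf_0)$. This $\varphi$ is nondecreasing, so \eqref{eq:dom} and Lemma~\ref{lem:var} give $\E[\zeta'(R)/f_0(R);R>0]\ge0$. On $(0,\infty)$, the law of $R$ divided by $f_0$ therefore has a nonpositive distributional derivative, and is a nonincreasing function.

By the layer-cake formula, the law of $R$ is a mixture of $\delta_0$ and the laws of $\lambda\|N\|^2$ conditioned on $[0,b]$, $0<b\le\infty$. So $OW$ is a mixture of $\delta_0$ and the laws of $\sqrt\lambda N$ conditioned on centered balls. All of these are $\sqrt\lambda$-peaked.

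(3) Here $OW$ has the law of $W$, so necessity is (2). By Proposition~\ref{prop:ex}(2), a Gaussian $U$ is $\sqrt\lambda$-diffuse. Sufficiency is then Theorem~\ref{thm:main}.
\end{proof}

\subsection{Information Recovery under Power-Law Tails}

By Theorem~\ref{thm:converse}(1), a heavy-tailed discarded factor forces ExPCA away from PCA at some levels arbitrarily close to $1$. We now determine what remains in the limit. A \emph{threshold label} of $z_j$ is a nonconstant label of the form $\ind_{\{z_j>b\}}$ or $\ind_{\{|z_j|>b\}}$.

\begin{theorem}[Water-Filling Law]\label{thm:water}
In the independent-factor model, suppose that $x^\beta\Pbb(|z_j|>x)\to c_j\in[0,\infty)$ as $x\to\infty$ for every $j$, where $\beta>2$ and at least $r+1$ of the $c_j$ are positive. Let $\nu>0$ be the unique number for which
\[
a_j=\Bigl(1-(\nu/c_j)^{2/(\beta-2)}\Bigr)_+\quad\text{satisfies}\quad\sum_{j=1}^da_j=r,
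\]
with $a_j=0$ when $c_j=0$. For any choice of ExPCA solutions $\Pi^\tau$, the following hold as $\tau\to1$.
\begin{enumerate}
\item $\|\Pi^\tau v_j\|^2\to a_j$ for every $j$.
\item If $c_j>\nu$ and $Y$ is a threshold label of $z_j$, then $\liminf I(Y;\Pi^\tau X)>0$.
\item If the factors have densities and $Y$ depends only on factors with $c_j\le\nu$, then $I(Y;\Pi^\tau X)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
As $\nu$ increases from $0$ to $\max_jc_j$, the sum $\sum_ja_j$ decreases continuously and strictly from at least $r+1$ to $0$. So $\nu$ is well defined.

(1) Put $b_j=\|v_j-\Pi v_j\|\le1$, $y_j=b_j|z_j|$ and $\Phi(\Pi)=\sum_jc_jb_j^\beta$. Uniformly in $\Pi$, we have $x^\beta\Pbb(y_j>x)\to c_jb_j^\beta$, and by independence $x^\beta\Pbb(\max_jy_j>x)\to\Phi(\Pi)$. Fix $\varepsilon\in(0,1)$. The event that two of the $|z_j|$ exceed $\varepsilon x/d$ has probability $O(x^{-2\beta})$. Outside it, $|R_\Pi^{1/2}-\max_jy_j|\le\varepsilon x$. Letting $x\to\infty$ and then $\varepsilon\to0$ shows that $t^{\beta/2}\Pbb(R_\Pi>t)\to\Phi(\Pi)$ uniformly. Integrating this tail in \eqref{eq:omega} gives
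\begin{equation}\label{eq:unif}
(\beta/2-1)\,t^{\beta/2}\,\Omega_\Pi(t)\longrightarrow\Phi(\Pi)\quad\text{uniformly on }\cP_r .
\end{equation}

The range of $\Pi$ cannot contain $r+1$ of the $v_j$, so $\min\Phi>0$. Thus $\inf_\Pi\Omega_\Pi(t)>0$ for each large $t$, and Lemma~\ref{lem:exp}(3) shows that $t_\tau:=e_\tau(R_{\Pi^\tau})\to\infty$. By the same lemma and optimality,
\[
\Omega_{\Pi^\tau}(t_\tau)=\frac1{\kappa-1}\le\Omega_\Pi(t_\tau)\qquad\text{for all }\Pi .
\]
With \eqref{eq:unif}, this gives $\Phi(\Pi^\tau)\to\min\Phi$.

In terms of the diagonal entries $x_j=\|\Pi v_j\|^2$, we have $\Phi=\sum_jc_j(1-x_j)^{\beta/2}$. Differentiation shows that $c_j(1-x)^{\beta/2}+\beta\nu x/2$ has the unique minimizer $a_j$ on $[0,1]$. Summing over $j$ and using (F3), we see that $\Pi$ minimizes $\Phi$ exactly when its diagonal is $(a_j)$. Compactness of $\cP_r$ now gives (1).

(2) Take a sequence of levels attaining the lower limit, along which $\Pi^\tau\to\Pi$. By (F4), it suffices to show that $\Pi X$ and $Y$ are dependent. By (1), $S:=v_j^\top\Pi X=a_jz_j+S'$, where $a_j>0$ and $S'$ is centered and independent of $z_j$. Hence
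\[
\operatorname{Cov}(Y,S)=a_j\operatorname{Cov}(Y,z_j),\qquad
\operatorname{Cov}(Y,S^2)=a_j^2\operatorname{Cov}(Y,z_j^2).
\]
The first is positive for $Y=\ind_{\{z_j>b\}}$, and the second for $Y=\ind_{\{|z_j|>b\}}$.

(3) Let $\cM=\{j:c_j\le\nu\}$, $X'=(z_j)_{j\notin\cM}$ and $X''=(z_j)_{j\in\cM}$. In an orthonormal basis of the range of $\Pi^\tau$, the vector $\Pi^\tau X$ has coordinates $AX'+BX''$. Here $AA^\top+BB^\top=I_r$ and $\|B\|_F^2=\sum_{j\in\cM}\|\Pi^\tau v_j\|^2\to0$. For $\tau$ near $1$, the matrix $D=A^\top(AA^\top)^{-1}B$ is therefore defined, and $D\to0$. The coordinates equal $AZ$ with $Z=X'+DX''$, so $I(Y;\Pi^\tau X)\le I(Y;Z)$.

Let $f$ be the density of $X'$. The $L^1$ distance between the laws of $(Y,Z)$ and $(Y,X')$ is at most
\[
\varepsilon_\tau=\E\|f(\cdot-DX'')-f\|_{L^1}.
\]
This tends to $0$ by continuity of translation in $L^1$ and bounded convergence. Since $Y$ and $X'$ are independent, the posteriors $p_k=\Pbb(Y=k\mid Z)$ satisfy $\sum_k\E|p_k-\pi_k|\le2\varepsilon_\tau$. Using $\log x\le x-1$,
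\[
I(Y;Z)\le\sum_k\frac{\E(p_k-\pi_k)^2}{\pi_k}\le\frac{2\varepsilon_\tau}{\min_k\pi_k}\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Explicit Synthetic Benchmarks (2D, $r=1$)}

The three models below have independent factors with $\lambda_1=10^6$ and $\lambda_2=1$, so PCA retains more than $99.9999\%$ of the variance. By Theorem~\ref{thm:gap}, ExPCA erases the label in all three for $1\le\kappa\le10^6$. They differ at higher levels.

\subsection{A Rare Shock That Stays Hidden}

Let $z_1$ be Laplace. Let $z_2=100\xi$ with probability $10^{-4}$ and $z_2=0$ otherwise, and set $Y=\ind_{\{z_2\ne0\}}$. The density of $z_1$ is at most $(2\lambda_1)^{-1/2}$. Proposition~\ref{prop:ex} therefore applies with $\sigma_0=100$ and $\sigma_1=10^3/\sqrt\pi>\sigma_0$. The shock has kurtosis $3\cdot10^4$, and projection on $v_2$ detects it without error. Yet every expectile and every CVaR selects $v_1$ and retains no information about it.

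\subsection{An Abrupt Recovery}

Let $z_1=\pm10^3$. Let $z_2=\pm10^4$ with total probability $10^{-8}$ and $z_2=0$ otherwise. All signs are fair, and $Y=\ind_{\{z_2\ne0\}}$. In \eqref{eq:boost}, $\lambda'>\lambda_1$ once $\kappa\ge1.02\cdot10^6$. The retained information thus rises from $0$ to $H(Y)$ within a $2\%$ change in $\kappa$.

\subsection{A Partial Recovery}

Let both factors be scaled Student variables with four degrees of freedom. Then $\beta=4$ and $c_j\propto\lambda_j^2$, so Theorem~\ref{thm:water} gives $a_2=1/(1+10^{12})$. Threshold labels of $z_2$ keep positive information in the limit, although the subspace turns by only $\arctan(10^{-6})$.

\section{Conclusion and Future Outlook}

The Risk Shadow extends well beyond the mean squared error. A spectral ratio of $\tau/(1-\tau)$ imposes it on ExPCA at level $\tau$, and no smaller ratio does. When a Gaussian separates the two blocks, it holds for all strictly monotone risk measures at once. Under power-law tails, ExPCA asymptotically keeps exactly the factors whose tail constants exceed the water level.

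\subsection*{Limitations and Future Research Directions}

All results concern population objectives. Theorem~\ref{thm:main} requires a symmetric discarded block. We have shown its hypothesis to be necessary only in the setting of Theorem~\ref{thm:converse}(3), and a characterization of \eqref{eq:dom} for general blocks remains open. Our theorems do not apply to the supervised method exp2PCA of \cite{tembine}, which minimizes the decision cost directly. The first benchmark shows that a criterion other than reconstruction risk can be indispensable.

\end{document}
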